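\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\Lip}{\mathrm{Lip}}

\title{A One-Sided Proof of Approximate Invariance\\ in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal value functions of a symmetric decision problem are themselves symmetric, which is the basis for equivariant reinforcement learning (RL). In practice, however, rewards and dynamics are rarely exactly symmetric. \citet{park2025} bound the resulting loss of invariance by truncating the horizon, arguing by induction, and passing to a limit. Related bounds are usually proved by comparing two Bellman operators. In this note, we prove the theorem of Park et al., with the same hypotheses and constant, by one chain of one-sided inequalities applied to the Bellman equation. Group inversion supplies the other side. We also show that the constant is attained, and that our proof covers cases in which the limit in the original proof diverges.
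\end{abstract}

\section{INTRODUCTION}

Symmetry lets an agent reuse what it has learned about one situation in every transformed copy of that situation. If a group $G$ preserves the rewards and transitions of a Markov decision process (MDP), then the optimal $Q$ function is constant on orbits, and this constraint can be built into a network \citep{vanderpol2020,wang2022}.

However, friction, obstacles and noise all disturb exact symmetry. \citet{park2025} therefore allow $G$ to change the rewards by $\epsilon_R$ and the transitions by $\epsilon_P$. Their main theorem bounds the variation of $Q^*$ and $V^*$ along an orbit in terms of these two errors. Its proof uses two propositions about finite-horizon problems, the convergence of value iteration, and a limit of Minkowski functionals.

We work instead with a single number, the largest \emph{increase} of $Q^*$ along an orbit. Since $G$ contains inverses, this is also the largest decrease, so only upper bounds are needed. In this note we:
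\begin{itemize}
\item prove the full theorem in one paragraph, with no intermediate lemma (Appendix~\ref{app:proof}),
\item identify the steps saved relative to the shortest earlier argument known to us,
\item give a four-state MDP that attains the bound, and an MDP for which the bound is finite although the finite-horizon bounds diverge.
\end{itemize}

\section{RELATED WORK}

\paragraph{Symmetry in Reinforcement Learning}
Invariance of optimal values under exact symmetries goes back at least to \citet{ravindran2001}. For approximately symmetric Markov games, \citet[Proposition~1]{yu2024} state a bound of the form $(\epsilon_R+\gamma\epsilon_P)/(1-\gamma)$, and \citet{bouchaaya2026} give a related multi-agent bound. The statement we prove is Theorem~1 of \citet{park2025}, whose passage from finite to infinite horizon parallels that of \citet{subramanian2022}. More recently, \citet{chang2026} compare an MDP with its group average through a one-step error lemma and contraction, and \citet[Remark~6.10]{zhang2026} treats an approximate symmetry as an approximate homomorphism. These last two works use total variation, whereas we allow any integral probability metric.

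\paragraph{Model Approximation}
Bounding the distance between two value functions by a one-step error divided by $1-\gamma$ is classical \citep{denardo1967,whitt1978}. \citet{muller1997} measures that error with integral probability metrics. Recent versions include \citet[Lemma~3]{bozkurt2024} and \citet[Theorem~2.4]{zhou2024}. Applied to an MDP and its transformed copy, such results contain the substance of the theorem, so we invoke none of them.

\paragraph{Self-Bounding Arguments}
The nearest technique to ours is that of \citet[Lemma~7]{gelada2019}, who bound the largest absolute difference between the $Q$ functions of two models in terms of itself. We borrow this device. We also use the fact that a Bellman backup preserves order and discounts an added constant, which is the idea behind the contraction criterion of \citet{blackwell1965}. Our contribution is to apply these ideas to a signed gap taken over the whole group, inside a single MDP.

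\section{BACKGROUND}

We fix notation and record the two standard facts that the proof uses. Neither involves symmetry, and \citet{park2025} also take both as known.

\subsection{Optimal Value Functions}

Let $M=(\cS,\cA,P,R,\gamma)$ be an MDP with bounded reward $R$ and discount $0\le\gamma<1$. Its optimal values $V^*(s)$ and $Q^*(s,a)$ are the suprema over policies of the expected discounted return from $s$ and from $(s,a)$. They are bounded by $\|R\|_\infty/(1-\gamma)$ in absolute value and satisfy the Bellman equations
\begin{equation}\label{eq:bellman}
Q^*(s,a)=R(s,a)+\gamma\int V^*(s')\,P(ds'\mid s,a),
\qquad
V^*(s)=\sup_{a\in\cA}Q^*(s,a).
\end{equation}
This holds for all countable models, and for all Borel models with universally measurable policies \citep[Chapter~9]{bertsekas1978}. Our proof applies in any measurable setting where \eqref{eq:bellman} holds. The supremum need not be attained.

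\subsection{Integral Probability Metrics}

A class $\sF$ of test functions on $\cS$ determines an integral probability metric (IPM) and a Minkowski functional,
\[
d_\sF(\mu,\nu)=\sup_{f\in\sF}\Big|\int f\,d\mu-\int f\,d\nu\Big|,
\qquad
\rho_\sF(f)=\inf\{r>0: f/r\in\sF\}.
\]
Whenever both are finite,
\begin{equation}\label{eq:ipm}
\int f\,d\mu\le\int f\,d\nu+\rho_\sF(f)\,d_\sF(\mu,\nu).
\end{equation}
To see this, use $f/r\in\sF$ as a test function and take the infimum over $r$.

\section{METHOD: A ONE-SIDED ARGUMENT}

We state the theorem, explain the idea of the proof, and then compare it with earlier arguments.

\subsection{Approximately Invariant MDP}

Let a group $G$ act on $\cS$ and $\cA$ by measurable maps. Each $g\in G$ is then a bijection, so the requirement in \citet{park2025} that $g$ be onto holds automatically. Their distribution $P(gs'\mid gs,ga)$ of $s'$ is the probability measure
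\[
P^g(B\mid s,a):=P(gB\mid gs,ga).
\]
In other words, if $s'$ has law $P^g(\cdot\mid s,a)$, then $gs'$ has law $P(\cdot\mid gs,ga)$.

\begin{definition}[\citealp{park2025}]\label{def:inv}
The MDP $M$ is $(G,\epsilon_R,\epsilon_P)$-invariant if, for all $g$, $s$ and $a$,
\[
|R(gs,ga)-R(s,a)|\le\epsilon_R,
\qquad
d_\sF\big(P^g(\cdot\mid s,a),\,P(\cdot\mid s,a)\big)\le\epsilon_P .
\]
\end{definition}

\begin{theorem}[\citealp{park2025}]\label{thm:main}
Suppose that $M$ is $(G,\epsilon_R,\epsilon_P)$-invariant, $R$ is bounded, and $0\le\gamma<1$. Then, for all $g\in G$, $s\in\cS$ and $a\in\cA$,
\[
|Q^*(s,a)-Q^*(gs,ga)|\le\alpha,
\qquad
|V^*(s)-V^*(gs)|\le\alpha,
\qquad\text{where}\quad
\alpha=\frac{\epsilon_R+\gamma\rho_\sF(V^*)\epsilon_P}{1-\gamma}.
\]
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof, whose idea is as follows. Let $D$ be the most that a group element can raise $Q^*$. Then no group element raises $V^*$ by more than $D$. In the Bellman equation, applying $g$ therefore gains at most $\gamma D$ from the value of the next state, $\epsilon_R$ from the reward, and $\gamma\rho_\sF(V^*)\epsilon_P$ from the transition law. So $D$ is at most the sum of these three terms, which says that $D\le\alpha$.

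The group need not be finite or compact, and $\sF$ need not be $G$-invariant. For the Kantorovich metric, $\sF$ consists of the $1$-Lipschitz functions and $\rho_\sF(V^*)=\|V^*\|_\Lip$. For total variation one may take $\sF=\{f:\sup f-\inf f\le2\}$, which gives $\rho_\sF(V^*)=\frac12(\sup V^*-\inf V^*)$. Appendix~\ref{app:finite} obtains the undiscounted finite-horizon bound from the same computation.

\subsection{Comparison with Earlier Proofs}

\paragraph{Finite-Horizon Approximation}
\citet{park2025} prove a finite-horizon bound by induction, estimate the truncation error from both sides, and let the horizon grow using Banach's theorem and continuity of $\rho_\sF$. We need none of these steps. Two of them also require more than the theorem assumes. The induction applies the IPM inequality to a function $V\circ g$ but uses the constant $\rho_\sF(V)$, and the two functionals can differ when $\sF$ is not $G$-invariant. The continuity of $\rho_\sF$ can fail, as Section~\ref{sec:examples} shows. Our proof avoids both issues by applying \eqref{eq:ipm} once, to $V^*$ itself.

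\paragraph{Contraction}
The shortest earlier route known to us adapts the model approximation argument. One forms the Bellman operator $\cT^g$ of the MDP with reward $R(gs,ga)$ and kernel $P^g$, and checks that it fixes $Q^*\circ g$. One proves $|\sup u-\sup v|\le\sup|u-v|$ and deduces that $\cT^g$ is a $\gamma$-contraction. One then bounds the residual $\|\cT^gQ^*-Q^*\|_\infty$ and combines these facts in
\[
\|Q^*\circ g-Q^*\|_\infty\le\|\cT^g(Q^*\circ g)-\cT^gQ^*\|_\infty+\|\cT^gQ^*-Q^*\|_\infty .
\]
The operator notation can be suppressed, as in \citet{gelada2019}, but the difference must still be split and each part bounded in absolute value.

Our proof keeps the change of variables, one half of the residual estimate, and the final rearrangement. It has no second MDP, contraction lemma or triangle inequality. In place of the inequality for a difference of suprema, it uses only that suprema and integrals preserve order. The bound on $V^*$ is obtained along the way and needs no separate argument.

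\section{EXAMPLES}\label{sec:examples}

Both examples have a single action, which we omit from the notation. They use deterministic transitions, a group $G=\{e,g\}$ of order two, and the Kantorovich metric. Neither is needed for the proof.

\subsection{The Constant Is Attained}

Fix $\epsilon_R,\epsilon_P>0$ and $0\le\gamma<1$, and put $c=(\epsilon_R+\gamma\epsilon_P)/(1-\gamma)$. Take the four states $(i,x)\in\{0,1\}\times\{0,\epsilon_P\}$ with distance $c|i-i'|+|x-x'|$, and let $g(i,x)=(1-i,x)$. State $(i,x)$ pays $x+i\epsilon_R$ and moves to $(i,i\epsilon_P)$.

Applying $g$ changes each reward by $\epsilon_R$. The measure $P^g(\cdot\mid(i,x))$ is concentrated at $(i,(1-i)\epsilon_P)$, at distance $\epsilon_P$ from the true successor. Thus Definition~\ref{def:inv} holds. Summing the rewards gives
\[
V^*(i,x)=x+i\epsilon_R+\frac{\gamma}{1-\gamma}\,i(\epsilon_P+\epsilon_R)=x+ic .
\]
Hence $\|V^*\|_\Lip=1$ and $\alpha=c$. Since $Q^*=V^*$ here, both bounds of Theorem~\ref{thm:main} are equalities for $g$ at every state.

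\subsection{The Finite-Horizon Bounds Can Diverge}

Let $\cS=[0,1]$, $gs=1-s$ and $\frac12<\gamma<1$. State $s$ pays $s-\gamma s^2$ and moves to $s^2$. We have $R(gs)-R(s)=(1-\gamma)(1-2s)$, and $P^g(\cdot\mid s)$ is concentrated at $2s-s^2$, at distance $2s(1-s)$ from $s^2$. Thus Definition~\ref{def:inv} holds with $\epsilon_R=1-\gamma$ and $\epsilon_P=\frac12$.

The discounted rewards telescope, so the $n$-step and infinite-horizon values are
\[
V^{(n)}(s)=s-\gamma^ns^{2^n},\qquad V^*(s)=s .
\]
Theorem~\ref{thm:main} gives the finite constant $\alpha=1+\gamma/(2-2\gamma)$. However, the derivative at $s=1$ shows that $\|V^{(n)}\|_\Lip\ge(2\gamma)^n-1$. The $(n+1)$-step bound in Appendix~A of \citet{park2025} is at least $\gamma\epsilon_P\|V^{(n)}\|_\Lip$, so it tends to infinity instead of $\alpha$. Their theorem is true for this MDP, but their limiting argument does not establish it.

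\section{DISCUSSION}

We proved the approximate invariance theorem of \citet{park2025} by substituting one inequality into the Bellman equation. The group enters in two ways: its elements permute the actions, which carries the bound from $Q^*$ to $V^*$, and it contains inverses, which turns upper bounds into lower bounds.

\paragraph{Limitations and Future Work}
The theorem and the self-bounding device are due to earlier authors. The contraction argument is already short, so we save much less over it than over the original proof. Our comparison does not cover the proofs of the related multi-agent bounds of \citet{yu2024} and \citet{bouchaaya2026}, which we have not examined. Finally, although $\alpha$ cannot be lowered in general, it charges the worst symmetry violation at every step. A state-dependent version of $D$ may give better bounds when the symmetry fails only in a small region.

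\appendix

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:proof}

\begin{proof}
We may assume $\rho_\sF(V^*)<\infty$. Let $D=\sup_{g,s,a}\,[Q^*(gs,ga)-Q^*(s,a)]$, which is finite because $Q^*$ is bounded. For all $g$, $s$ and $a$,
\begin{equation}\label{eq:gap}
Q^*(gs,ga)\le Q^*(s,a)+D
\qquad\text{and}\qquad
V^*(gs)\le V^*(s)+D,
\end{equation}
where the second inequality is the supremum of the first over $a$, since $g\cA=\cA$. Therefore
\begin{align*}
Q^*(gs,ga)
&=R(gs,ga)+\gamma\int V^*(gs')\,P^g(ds'\mid s,a)
&&\text{by \eqref{eq:bellman}}\\
&\le R(gs,ga)+\gamma\int V^*(s')\,P^g(ds'\mid s,a)+\gamma D
&&\text{by \eqref{eq:gap}}\\
&\le R(s,a)+\epsilon_R+\gamma\int V^*(s')\,P(ds'\mid s,a)+\gamma\rho_\sF(V^*)\epsilon_P+\gamma D
&&\text{by Def.~\ref{def:inv}, \eqref{eq:ipm}}\\
&=Q^*(s,a)+(1-\gamma)\alpha+\gamma D
&&\text{by \eqref{eq:bellman}.}
\end{align*}
Hence $D\le(1-\gamma)\alpha+\gamma D$, that is, $D\le\alpha$. Applying \eqref{eq:gap} at $(g,s,a)$ and at $(g^{-1},gs,ga)$ gives both claims.
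\end{proof}

When $\rho_\sF(V^*)=\infty$ we read $\alpha=\infty$, and there is nothing to prove. If in addition $\gamma=0$, or $\epsilon_P=0$ and $d_\sF$ separates probability measures, then replacing $P^g$ by $P$ in the third line costs nothing. In these cases the same proof gives the bound $\epsilon_R/(1-\gamma)$.

\section{FINITE HORIZON WITHOUT DISCOUNTING}\label{app:finite}

The same computation recovers Proposition~3 of \citet{park2025}. Let $\gamma=1$ and let the kernel $P_t$ depend on time. Set $V_{T+1}=0$ and, for $1\le t\le T$,
\[
Q_t(s,a)=R(s,a)+\int V_{t+1}(s')\,P_t(ds'\mid s,a),\qquad V_t(s)=\sup_{a\in\cA}Q_t(s,a).
\]

\begin{proposition}
Suppose that $R$ and each $P_t$ satisfy Definition~\ref{def:inv} with constants $\epsilon_R$ and $\epsilon_P(t)$. Then, for all $g,s,a$ and $1\le t\le T$, both $|Q_t(s,a)-Q_t(gs,ga)|$ and $|V_t(s)-V_t(gs)|$ are at most
\[
\alpha_t=\epsilon_R+\sum_{\tau=t+1}^{T}\big[\rho_\sF(V_\tau)\,\epsilon_P(\tau-1)+\epsilon_R\big].
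\]
\end{proposition}

\begin{proof}
Let $D_t=\sup_{g,s,a}\,[Q_t(gs,ga)-Q_t(s,a)]$, so that \eqref{eq:gap} holds for $Q_t$, $V_t$ and $D_t$. Since $Q_T=R$, we have $D_T\le\epsilon_R$. For $t<T$, the chain in Appendix~\ref{app:proof}, with $\gamma=1$ and with $Q_t,V_{t+1},P_t,D_{t+1}$ in place of $Q^*,V^*,P,D$, gives
\[
D_t\le\epsilon_R+\rho_\sF(V_{t+1})\,\epsilon_P(t)+D_{t+1}.
\]
Summing yields $D_t\le\alpha_t$, and using $g^{-1}$ gives the reverse inequalities as before.
\end{proof}

\end{document}
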